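# Successive Linear Approximation of Infinite Horizon Stochastic Programs on Arbitrary Compact Convex Domains

Claude

*Autonomous unpublished manuscript*

**Abstract**

The value function of a discounted convex stochastic program can be built from cuts, each placed where the Bellman residual is at least a fraction $\alpha$ of its supremum. Birge and Zhao proved uniform convergence, without a rate, when the domain of the value function is a known polytope. We treat any known compact convex domain on which the value function is bounded. Suppose that $\alpha<1-\delta$, where $\delta$ is the discount factor, and that cuts are placed nearly as deep in the domain as the residual test allows. Then the method converges uniformly if and only if the value function is continuous. On every domain other than a polytope, it can fail without the depth rule, and it can fail under every rule if $\alpha>1-\delta$. For continuous value functions we bound the number of cuts through the volume of the graph of the $\epsilon$-subdifferential, with no Lipschitz assumption. The bound is locally minimax optimal up to factors logarithmic in the accuracy and the depth. For Hölder value functions it gives the exact worst-case order in the accuracy.

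**Keywords:** stochastic programming, infinite horizon, cutting planes, iteration complexity, $\epsilon$-subdifferential

**AMS Classification:** 90C15, 90C39, 65K05, 52A27

## 1 Introduction

Planning models with no natural terminal date lead to stationary stochastic programs with an infinite horizon. When costs are convex and dynamics are linear, the value function $V^*$ is convex and can be approximated from below by cuts. Its domain $D^*\subset R^n$ need not be a polytope, however. Its slope can also be infinite at the boundary, even when all the data are linear.

Birge and Zhao [5] add each cut at a point where the Bellman residual is at least $\alpha$ times its maximum. Their main result (Theorem 4.6 in [5]) is that the approximations converge uniformly if $D^*$ is a known polytope. They give no rate, and they ask how the algorithm should be modified for other domains.

The approach here keeps their cuts and their residual test. We take $\alpha<1-\delta$ and prefer, among the points that pass the test, those far from the boundary. For a known compact convex $D^*$ on which $V^*$ is bounded, we obtain the following results.

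1. The method converges uniformly exactly when $V^*$ is continuous (Theorem 4.5). Outside polytopes the depth rule cannot be omitted, and the threshold $1-\delta$ cannot be raised (Theorem 6.1).

2. For continuous $V^*$, the number of cuts is bounded in terms of the volume of the graph of the $\epsilon$-subdifferential of $V^*$ (Theorem 4.5). The slopes of the iterates do not enter. Near any continuous convex function, the bound is minimax optimal among all methods that return a maximum of affine functions, up to factors logarithmic in the accuracy and the depth (Theorem 6.3).

3. If $V^*$ is Hölder continuous with exponent $\gamma\in(0,1]$, then uniform accuracy $\epsilon$ takes $O(\psi_\gamma(\epsilon))$ cuts, where
$$
\psi_\gamma(\epsilon)=\begin{cases}\epsilon^{-n/2}&\text{if }\gamma>1-1/n,\\ \epsilon^{-n/2}\log(1/\epsilon)&\text{if }\gamma=1-1/n,\\ \epsilon^{-(n-1)/(2\gamma)}&\text{if }\gamma<1-1/n.\end{cases}\tag{1.1}
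$$
On a polytope, $O(\epsilon^{-n/2})$ cuts suffice for every $\gamma$. All of these orders are best possible (Theorems 5.2, 5.3 and 6.2). A piecewise linear $V^*$ on a polytope takes $O(\log^{n+1}(1/\epsilon))$ cuts (Theorem 5.5).

The problem is related to the literature on dual dynamic programming. Baucke [3] proves infinite horizon convergence with Lipschitz bounding functions. Warrington, Beuchat and Lygeros [17] control the residual at preselected states. Lan [13] and Zhang and Sun [18] give iteration bounds with exponent $n$ in $1/\epsilon$ for finite horizons, and Ju and Lan [11] do so for the infinite horizon. Leclère [14] obtains exponent $n+1$ for randomly sampled trajectories, with polynomial dependence on $1/(1-\delta)$. These bounds use a common Lipschitz constant for the cuts, either assumed or imposed by regularization.

Those complexity results, like the dimension-free bounds in [2], concern the solution from one initial state. Their iterations are cheaper than ours because they need no global search. We count cuts, and we measure the error on all of $D^*$.

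Several ideas come from earlier work. Moving separation points toward the interior is a known way to stabilize cutting planes [4]. Leclère [14] uses the integral of the approximation as a potential; we use weighted integrals of both the approximation and its conjugate. The exponent $n/2$ for a given Lipschitz convex function goes back to Dudley [7]. Pairing primal and dual regions through the Mahler volume is a technique of Arya, da Fonseca and Mount [1].

For an affine function, our volume reduces to that of a ball in Funk geometry [8]. Vernicos and Walsh [16] relate similar volumes to polytope approximation. A local minimax analysis of convex regression in one variable appears in [19].

Section 2 gives the setting and Section 3 the algorithm. Section 4 proves convergence and the general bound. Section 5 evaluates the bound on different domains, and Section 6 contains examples and lower bounds. Section 7 lists remaining questions.

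## 2 Problem Setting

Let $0<\delta<1$ and
$$
V^*(x)=\inf\Big\{E\sum_{t=0}^\infty\delta^tc(x_t,y_t)\ \Big|\ x_{t+1}=A_tx_t+B_ty_t+b_t,\ x_0=x\Big\},\tag{2.1}
$$
where the controls $y_t$ are nonanticipative. The triples $(A_t,B_t,b_t)$ are independent copies of a random vector $(A,B,b)$ with finite support. The cost $c$ is convex and bounded below, and may take the value $+\infty$.

As in Sections 2 and 3 of [5], we assume that $D=D^*=dom(V^*)$ is known, compact and convex, and that $V^*$ is bounded on $D$. We exclude the case of a single point. Working in the affine hull of $D$, we may then assume that $D\subset R^n$ contains the origin in its interior.

Functions of the state are defined on $D$ and equal $+\infty$ elsewhere. The dynamic programming operator
$$
M(V)(x)=\inf_y\{c(x,y)+\delta\,EV(Ax+By+b)\}
$$
has the following standard properties on bounded functions.

(P1) $V\le W$ implies $M(V)\le M(W)$, and $M(V+a)=M(V)+\delta a$ for constants $a$.

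(P2) $M(V)$ is convex if $V$ is convex.

(P3) $V^*$ is convex and $M(V^*)=V^*$.

**Note:** Every continuous convex $f$ on $D$ is a value function. Take $c(x,y)=(1-\delta)f(x)$ and $x_{t+1}=x_t$.

We write $|X|$ for Lebesgue measure and $X^\circ=\{p\mid p\cdot x\le1\ \forall x\in X\}$ for the polar. Put
$$
D_\tau=(1-\tau)D,\qquad d(x)=\max\{\tau\in[0,1]\mid x\in D_\tau\}.
$$
We call $d(x)$ the *depth* of $x$. It is positive exactly on the interior of $D$. We also use the constant
$$
w=\max\{p\cdot(x-z)\mid p\in D^\circ,\ x,z\in D\}\ge1 .
$$
The modulus of continuity of a function $f$ on $D$ is
$$
\omega_f(t)=\sup\{|f(x)-f(z)|\ :\ x,z\in D,\ x-z\in t(D-D)\}.
$$
Thus $f$ is continuous if and only if $\omega_f(t)\to0$ as $t\to0$. We abbreviate $\omega_{V^*}$ to $\omega$.

## 3 A cutting plane method

Fix constants $0<\alpha\le\beta<1-\delta$.

**Algorithm 1**

1. Choose a piecewise linear convex function $V^0\le V^*$. Set $k\leftarrow0$.

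2. Let $R^k=M(V^k)-V^k$ and $\rho_k=\sup_DR^k$. Stop if $\rho_k\le0$. Otherwise select $x^k\in D$ with
$$
R^k(x^k)\ge\alpha\rho_k,\tag{3.1}
$$
$$
d(x^k)\ge\tfrac12\sup\{d(x)\mid R^k(x)\ge\beta\rho_k\}.\tag{3.2}
$$

3. Take an affine function $\ell^k\le M(V^k)$ with equality at $x^k$. Set $V^{k+1}=\max\{V^k,\ell^k\}$ and $k\leftarrow k+1$, and return to Step 2.

Without the depth rule (3.2), this is the method of Theorem 4.6 in [5].

**Details of the algorithm**

*Step 1.* If $c\ge c_0$, the constant $c_0/(1-\delta)$ is a valid choice.

*Step 2.* The depth rule needs only the kind of search already used in [5]. Suppose that a routine returns a point of $D_\tau$ attaining a fraction $\mu\in(0,1)$ of $\sup_{D_\tau}R^k$ whenever this supremum is positive. One call with $\tau=0$ gives $\hat\rho\in[\mu\rho_k,\rho_k]$. Now call it with $\tau=1/2,1/4,\ldots$, and accept the first point whose residual is at least $\mu\beta\hat\rho$.

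The accepted point satisfies (3.1) with $\alpha=\mu^2\beta$. If $R^k(x)\ge\beta\rho_k$ and $d(x)>0$, acceptance occurs no later than the first $\tau\le d(x)$, and this $\tau$ is at least $d(x)/2$. Hence (3.2) holds. No information about $\omega$ is required.

*Step 3.* We show below that, for continuous $V^*$, the supremum in (3.2) is positive. Then $x^k$ is an interior point, and the convex function $M(V^k)$ has a subgradient there.

## 4 Convergence

Denote the error by $e_k=\sup_D(V^*-V^k)$. The analysis has two parts. We first show that a substantial residual can be found at a depth determined by $V^*$. We then count the cuts that can be made at that depth.

**Lemma 4.1** *The iterates satisfy $V^k\le V^{k+1}\le V^*$ and $(1-\delta)e_k\le\rho_k\le e_k$. For $0<\tau<1$,*
$$
\max_{D_\tau}R^k\ge(1-\delta-\tau)e_k-2\omega(\tau).\tag{4.1}
$$

**Proof.** If $V^k\le V^*$, then $\ell^k\le M(V^k)\le V^*$. This gives the first claim by induction. Put $F=V^*-V^k$. By (P1) and (P3), $V^*-\delta e_k\le M(V^k)\le V^*$, so
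$$
F-\delta e_k\le R^k\le F.\tag{4.2}
$$
Taking suprema gives the bounds on $\rho_k$.

Let $x\in D$ and $z=(1-\tau)x$. Convexity gives $V^k(z)\le(1-\tau)V^k(x)+\tau V^*(0)$. Hence
$$
F(z)\ge(1-\tau)F(x)-[V^*(x)-V^*(z)]-\tau[V^*(0)-V^*(x)].
$$
The first bracket is at most $\omega(\tau)$. Also, $\tau[V^*(0)-V^*(x)]\le V^*(0)-V^*(\tau x)\le\omega(\tau)$. Take the supremum over $x$ and use (4.2). The maximum in (4.1) is attained because $R^k$ is continuous on the interior of $D$. □

For a continuous convex $f$ on $D$, define the conjugate $f^c(p)=\max_{z\in D}\{p\cdot z-f(z)\}$ and the gap
$$
\Delta_f(x,p)=f(x)+f^c(p)-p\cdot x=\max_{z\in D}\{f(x)+p\cdot(z-x)-f(z)\}.
$$
The gap is continuous, nonnegative and convex in each argument. It is at most $\epsilon$ exactly when $p$ is an $\epsilon$-subgradient of $f$ at $x$. For $0<\tau<1$ and $\epsilon>0$, let
$$
G_f(\tau,\epsilon)=\{(x,p)\in D_\tau\times R^n\mid\Delta_f(x,p)\le\epsilon\},\qquad
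\Phi_f(\tau,\epsilon)=\frac{n!}{\epsilon^n}\,|G_f(\tau,\epsilon)|.
$$

**Lemma 4.2** *Let $f$ be continuous and convex on $D$.*

*(a) If $x\in D_\tau$ and $z\in D$, then $\tau\,p\cdot z\le\omega_f(\tau)+\Delta_f(x,p)$. In particular,*
$$
G_f(\tau,\epsilon)\subseteq D_\tau\times\frac{\omega_f(\tau)+\epsilon}{\tau}D^\circ,
$$
*so $\Phi_f$ is finite.*

*(b) $\Phi_f$ is nonincreasing in each argument.*

*(c) If $0<\sigma\le\tau\le1/2$ and $\omega_f(\tau)\le\epsilon$, then $\Phi_f(\sigma,\epsilon)\le(8\tau/\sigma)^n\Phi_f(\tau,\epsilon)$.*

**Proof.** (a) Use the point $x+\tau z\in D$ in the definition of $\Delta_f$.

(b) Monotonicity in $\tau$ is clear. Fix $x\in D_\tau$, a subgradient $p_0$ of $f$ at $x$, and $\lambda\ge1$. Since $\Delta_f(x,p_0)=0$, the inequality $\Delta_f(x,p)\le\lambda\epsilon$ implies $\Delta_f(x,p_0+(p-p_0)/\lambda)\le\epsilon$. Thus $|G_f(\tau,\lambda\epsilon)|\le\lambda^n|G_f(\tau,\epsilon)|$.

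(c) Let $(x,p)\in G_f(\sigma,\epsilon)$. By (a), $p\cdot x\le2\epsilon/\sigma$. Therefore
$$
\Delta_f((1-\tau)x,p)=\Delta_f(x,p)+f((1-\tau)x)-f(x)+\tau\,p\cdot x\le4\epsilon\tau/\sigma .
$$
It follows that
$$
(1-\tau)^n|G_f(\sigma,\epsilon)|\le|G_f(\tau,4\epsilon\tau/\sigma)|\le(4\tau/\sigma)^n|G_f(\tau,\epsilon)|.\qquad\square
$$

We use two published inequalities. A convex body $C\subset R^n$ satisfies $|C-C|\le\binom{2n}{n}|C|$ (Rogers and Shephard [15]). An origin-symmetric convex body $X$ satisfies $|X||X^\circ|\ge\pi^n/n!$ (Kuperberg [12]). Together they give
$$
|C|\,|(C-C)^\circ|\ge\kappa:=\frac{(\pi/4)^n}{n!}.\tag{4.3}
$$

**Lemma 4.3** *Let $h$ be continuous and convex on $D$, and let $h(\bar x)\le-r<0$ at an interior point $\bar x$. Then $C=\{z\in D\mid h(z)\le0\}$ is a convex body. For $0<s\le r$ and $q\in s(C-C)^\circ$,*
$$
q\cdot(z-\bar x)\le s+\max\{h(z),0\},\qquad\forall z\in D.
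$$

**Proof.** The set $C$ is compact, convex and contains a neighborhood of $\bar x$. The inequality is immediate for $z\in C$. If $h(z)>0$, put $\lambda=r/(r+h(z))$. By convexity, $\bar x+\lambda(z-\bar x)\in C$. Thus $q\cdot(z-\bar x)\le s/\lambda\le s+h(z)$. □

The next theorem carries the quantitative part of the argument. It concerns only increasing sequences of convex functions.

**Theorem 4.4** *Let $f,W_0,\ldots,W_m$ be continuous convex functions on $D$ with*
$$
f-\eta\le W_0\le W_1\le\cdots\le W_m\le f .
$$
*Let $r>0$ and $0<\tau<1$. Suppose that for each $i<m$ there is an $x_i\in D_\tau$ with $W_{i+1}(x_i)\ge W_i(x_i)+r$. Then*
$$
m\le2\cdot11^n\,(\eta/r)^{n/2+1}\,\Phi_f(\tau/4,2\eta).
$$

**Proof.** Let $G=G_f(\tau/4,2\eta)$, and define the weights
$$
u(x)=|\{p\mid(x,p)\in G\}|,\qquad v(p)=|\{x\mid(x,p)\in G\}|.
$$
Each has integral $|G|$. Put
$$
I_i=\int_D(W_{i+1}-W_i)\,u\,dx,\qquad I_i'=\int_{R^n}(W_i^c-W_{i+1}^c)\,v\,dp.
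$$
Both integrands are nonnegative. Since $W_m-W_0\le\eta$ and $W_0^c-W_m^c\le\eta$,
$$
\sum_{i<m}(I_i+I_i')\le2\eta|G|.\tag{4.4}
$$
We will bound each product $I_iI_i'$ from below.

*Part 1.* We claim that
$$
u(x)v(p)\ge(\eta/2)^n\kappa\qquad\text{if }x\in D_{\tau/2}\text{ and }\Delta_f(x,p)\le\eta.\tag{4.5}
$$
Let $h=\Delta_f(\cdot,p)-2\eta$ and $C=\{h\le0\}$. Then $h(x)\le-\eta$ and $h\ge-2\eta$. The set $(x+C)/2$ lies in $C\cap D_{\tau/4}$, so $v(p)\ge2^{-n}|C|$.

For $q\in\eta(C-C)^\circ$, Lemma 4.3 gives
$$
\Delta_f(x,p+q)=\max_{z\in D}\{q\cdot(z-x)+h(x)-h(z)\}\le\max_{z\in D}\max\{0,-h(z)\}\le2\eta .
$$
Hence $u(x)\ge\eta^n|(C-C)^\circ|$, and (4.5) follows from (4.3).

*Part 2.* Fix $i$ and a subgradient $p_0$ of $W_{i+1}$ at $x_i$. Then
$$
\ell(z):=W_i(x_i)+r+p_0\cdot(z-x_i)\le W_{i+1}(z).
$$
Now let $h=W_i-\ell$ and $C=\{h\le0\}$, so that $h(x_i)=-r$. Define
$$
X=\tfrac12(x_i+C)\subseteq D_{\tau/2},\qquad P=p_0+\tfrac r4(C-C)^\circ .
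$$
By (4.3), $|X||P|\ge(r/8)^n\kappa$. On $X$ we have $h\le-r/2$, and therefore $W_{i+1}-W_i\ge r/2$.

Let $p=p_0+q\in P$. By Lemma 4.3, for all $z\in D$,
$$
W_{i+1}(z)\ge\ell(z)+\max\{h(z),0\}\ge\ell(z)+q\cdot(z-x_i)-r/4=:\ell_p(z).
$$
The affine function $\ell_p$ has slope $p$ and value $W_i(x_i)+3r/4$ at $x_i$. Thus
$$
W_{i+1}^c(p)\le p\cdot x_i-W_i(x_i)-3r/4\le W_i^c(p)-r/2 .
$$
Moreover $\ell_p\le f$, so for $x\in X$,
$$
\begin{aligned}
\Delta_f(x,p)\le f(x)-\ell_p(x)&\le\eta+h(x)-q\cdot(x-x_i)+r/4\\
&\le\eta-r/2+r/8+r/4\le\eta .
\end{aligned}
$$
Hence (4.5) applies throughout $X\times P$, and
$$
I_iI_i'\ge\frac{r^2}{4}\int_X\int_Pu(x)v(p)\,dp\,dx\ge\frac{r^2}4\Big(\frac{r\eta}{16}\Big)^n\kappa^2 .
$$
Consequently $I_i+I_i'\ge r(r\eta/16)^{n/2}\kappa$. Substituting in (4.4) yields
$$
m\le2(32/\pi)^n(\eta/r)^{n/2+1}\Phi_f(\tau/4,2\eta),
$$
and $32/\pi<11$. □

To state the main result, put
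$$
\theta=\frac{1-\delta-\beta}{3},\qquad K=\frac{4\cdot10^{3n}}{(\alpha(1-\delta))^{n/2+1}} .
$$
Call a pair $(\tau,\epsilon)$ *admissible for $f$* if $0<\tau\le\theta$ and $\omega_f(\tau)\le\theta\epsilon$. If $f$ is continuous, every $\epsilon>0$ belongs to an admissible pair.

Let $N(\epsilon)$ be the number of indices $k$ with $e_k>\epsilon$. This is the number of cuts added before accuracy $\epsilon$ is reached. Let $J=\lceil\log_2(e_0/\epsilon)\rceil$ if $\epsilon<e_0$, and $J=0$ otherwise.

**Theorem 4.5** *Suppose that $D^*$ is compact and convex, that $V^*$ is bounded on $D^*$, and that $0<\alpha\le\beta<1-\delta$. Algorithm 1 is well defined and converges uniformly to $V^*$ (or stops at $V^*$) if and only if $V^*$ is continuous on $D^*$.*

*In that case, let $\epsilon>0$, and choose any $\tau_0,\ldots,\tau_{J-1}$ such that $(\tau_j,2^j\epsilon)$ is admissible for $V^*$. Then*
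$$
N(\epsilon)\le K\sum_{j=0}^{J-1}\Phi_{V^*}(\tau_j,2^j\epsilon).\tag{4.6}
$$

**Proof.** Each $V^k$ is continuous, so continuity of $V^*$ is necessary. Assume now that $V^*$ is continuous. By Lemma 4.1, the algorithm stops exactly when $e_k=0$.

Suppose that $(\tau,\epsilon')$ is admissible and $e_k\ge\epsilon'$. By (4.1),
$$
\max_{D_\tau}R^k\ge(1-\delta-3\theta)e_k=\beta e_k\ge\beta\rho_k .
$$
So the supremum in (3.2) is at least $\tau$. Since $\alpha\le\beta$, a point satisfying (3.1) and (3.2) exists, and every such point has
$$
d(x^k)\ge\tau/2.\tag{4.7}
$$
Taking $\epsilon'=e_k$ shows that all steps can be carried out.

Let $\epsilon_j=2^j\epsilon$. The indices $k$ with $\epsilon_j<e_k\le2\epsilon_j$ are consecutive. For each of them, $x^k\in D_{\tau_j/2}$ by (4.7), and
$$
V^{k+1}(x^k)-V^k(x^k)=R^k(x^k)\ge\alpha(1-\delta)\epsilon_j .
$$
Apply Theorem 4.4 to any finite block of these indices, with $f=V^*$, $\eta=2\epsilon_j$ and $r=\alpha(1-\delta)\epsilon_j$. Their number is at most
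$$
2\cdot11^n\Big(\frac2{\alpha(1-\delta)}\Big)^{n/2+1}\Phi_{V^*}(\tau_j/8,4\epsilon_j).
$$
By Lemma 4.2(b) and (c), $\Phi_{V^*}(\tau_j/8,4\epsilon_j)\le64^n\Phi_{V^*}(\tau_j,\epsilon_j)$. Since $11\cdot64\sqrt2<10^3$, summing over $j$ gives (4.6). The bound is finite for every $\epsilon>0$, so $e_k\to0$. □

**Remarks:**

(i) The inequality $e_k\le\rho_k/(1-\delta)$ provides a stopping test.

(ii) The small value of $\alpha$ enlarges $K$. This can be avoided with at most $m=\lceil\log_2(2/(1-\delta))\rceil$ cuts per iteration. For $i=1,\ldots,m$, select a point by (3.1) and (3.2) with both constants equal to $2^{-i}$, and add its cut if the point is interior.

Then (4.6) bounds the number of iterations, with $\alpha=1/4$ in $K$ and with $\theta=(1-\delta)/6$. Indeed, by Lemma 4.1 some $i$ satisfies
$$
(1-\delta)e_k/4<2^{-i}\rho_k\le(1-\delta)e_k/2 .
$$
By (4.1), the point for this $i$ satisfies (4.7). The rest of the proof is unchanged.

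## 5 The role of the domain $D^*$

This section estimates $\Phi_{V^*}$. Throughout, the hypotheses of Theorem 4.5 hold and $V^*$ is continuous. Constants in $O(\cdot)$ may depend on the problem, $V^0$, $\alpha$ and $\beta$, but not on $\epsilon$.

The main tool is the following inequality, proved in the Appendix. It is closely related to a known lower bound for the entropic transport cost (see [6]), and we do not claim it as new.

**Lemma 5.1** *Let $f$ be continuous and convex on $D$, let $P\subset R^n$ be bounded and measurable, and let $t>0$. For $u\in L^2(D)$ and $v\in L^2(P)$,*
$$
\Big|\int_D\int_Pu(x)v(p)\exp(-\Delta_f(x,p)/t)\,dp\,dx\Big|\le(2\pi t)^{n/2}\|u\|_2\|v\|_2 .
$$

Take indicator functions and $t=2\epsilon/n$. Since $4\pi\exp(1)<35$, every measurable $X\subseteq D$ satisfies
$$
|\{(x,p)\in X\times P\mid\Delta_f(x,p)\le\epsilon\}|\le(35\epsilon/n)^{n/2}\sqrt{|X||P|}.\tag{5.1}
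$$

**Arbitrary domains**

**Theorem 5.2** *There is a constant $C_D$, depending only on $D$, such that*
$$
\Phi_{V^*}(\tau,\epsilon)\le C_D\sum_tt^{-(n-1)/2}\Big(1+\frac{\omega(t)}\epsilon\Big)^{n/2},\tag{5.2}
$$
*where $t$ runs over those of $\tau,2\tau,4\tau,\ldots$ that are at most $1$. If $\omega(t)\le Lt^\gamma$ with $0<\gamma\le1$, then $N(\epsilon)=O(\psi_\gamma(\epsilon))$ as $\epsilon\to0$, with $\psi_\gamma$ as in (1.1).*

**Proof.** The shells $X_t=\{x\mid t\le d(x)<2t\}$ cover $D_\tau$, and $|X_t|\le2nt|D|$. By Lemma 4.2(a), the $\epsilon$-subgradients at points of $X_t$ lie in $P_t=t^{-1}(\omega(t)+\epsilon)D^\circ$. Applying (5.1) to each $X_t\times P_t$ gives (5.2).

In the Hölder case, choose $c_1>0$ so that $(c_1\eta^{1/\gamma},\eta)$ is admissible for all $0<\eta\le e_0$. For $t\ge\tau=c_1\eta^{1/\gamma}$ we have $1+\omega(t)/\eta=O(t^\gamma/\eta)$. Thus
$$
\Phi_{V^*}(\tau,\eta)=O\Big(\eta^{-n/2}\sum_tt^{(n\gamma-n+1)/2}\Big).
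$$
The sum is $O(1)$, $O(\log(1/\tau))$ or $O(\tau^{(n\gamma-n+1)/2})$ according as its exponent is positive, zero or negative. Insert $\eta=2^j\epsilon$ in (4.6) and sum the resulting geometric series. □

**Polytopes**

Let $T\subseteq D$ be an $n$-dimensional simplex with vertices $v_0,\ldots,v_n$. The *corner* of $T$ at $v_0$ consists of the points whose barycentric coordinate at $v_0$ is at least $1/(n+1)$. The $n+1$ corners cover $T$.

On this corner use the coordinates defined by
$$
x=v_0+\sum_{i=1}^nx_i(v_i-v_0),\qquad p_i=p\cdot(v_i-v_0).
$$
The two Jacobians cancel, so the change of coordinates preserves volume in $(x,p)$. With $s_i=x_i/(n+1)$, both points $x\pm s_i(v_i-v_0)$ lie in $T$.

Suppose that $x$ is in the corner, $(x,p)\in G_{V^*}(\tau,\eta)$ and $\omega(\tau)\le\eta$. The definition of the gap and Lemma 4.2(a) give
$$
\pm s_ip_i\le V^*(x\pm s_i(v_i-v_0))-V^*(x)+\eta,\qquad|p_i|\le2w\eta/\tau.\tag{5.3}
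$$

**Theorem 5.3** *If $D^*$ is a polytope and $V^*$ is Hölder continuous with any exponent $\gamma\in(0,1]$, then $N(\epsilon)=O(\epsilon^{-n/2})$.*

**Proof.** Take $\tau=c_1\eta^{1/\gamma}$ as above. Triangulate $D$ and consider one of the finitely many corners. Since $\eta=O(\tau^\gamma)$, (5.3) gives
$$
|p_i|=O(\max\{x_i,\tau\}^{\gamma-1}).
$$
Cover $[0,1]$ by $[0,\tau]$ and the intervals $[t/2,t]$, where $t=2\tau,4\tau,\ldots$ and $t<2$.

Let $X$ be the part of the corner lying in a product of such intervals, with right endpoints $t_1,\ldots,t_n$. The relevant slopes lie in a box $P$ with sides $O(t_i^{\gamma-1})$, so $|X||P|=O(\prod_it_i^\gamma)$. By (5.1), the corner contributes
$$
O\Big(\eta^{n/2}\Big(\sum_tt^{\gamma/2}\Big)^n\Big)=O(\eta^{n/2})
$$
to $|G_{V^*}(\tau,\eta)|$. Hence $\Phi_{V^*}(\tau,\eta)=O(\eta^{-n/2})$, and (4.6) completes the proof. □

**Corollary 5.4** *If $c$ is polyhedral and $D^*$ is a polytope, then $V^*$ is Hölder continuous and $N(\epsilon)=O(\epsilon^{-n/2})$. Continuity need not be assumed in this case.*

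**Proof.** Consider the pairs $(x,y)\in dom(c)$ with $x\in D$ whose successor states all lie in $D$. They form a polyhedron, with a nonempty section $Y(x)$ over each $x\in D$. By Hoffman's error bound [10], the nonempty sections of a polyhedron depend on $x$ in a Lipschitz manner in the Hausdorff distance. Also, $c$ is Lipschitz on its domain.

The equation $V^*=M(V^*)$ therefore gives constants $L\ge\omega(1)$ and $\lambda\ge1$ with
$$
\omega(t)\le Lt+\delta\,\omega(\lambda t).
$$
Choose $\gamma\in(0,1]$ with $\delta\lambda^\gamma<1$. Since $\omega\le L$, we have $\omega(t)\le Lt^\gamma+\delta\omega(\lambda t)$ for all $t>0$. Iteration yields $\omega(t)\le Lt^\gamma/(1-\delta\lambda^\gamma)$. Apply Theorem 5.3. □

Such value functions need not be Lipschitz. Let $c(x,y)=-x$ for $0\le x\le1$ and $0\le y\le\min\{\lambda x,1\}$, and let $x_{t+1}=y_t$. Then $V^*(x)=-\sum_t\delta^t\min\{\lambda^tx,1\}$, which has infinite slope at $x=0$ when $\delta\lambda\ge1$.

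**Comparison with a mesh**

The next bound compares the algorithm with any simplicial mesh, including one designed with full knowledge of $V^*$.

**Theorem 5.5** *Let $(\tau,\epsilon)$ be admissible for $V^*$. Suppose that $D_\tau$ is covered by $S$ simplices of dimension $n$ contained in $D$, on each of which $V^*$ is within $\epsilon$ of an affine function. Then*
$$
N(\epsilon)\le C_nKJS\log^n(w/\tau),
$$
*where $C_n$ depends only on $n$. In particular, if $D^*$ is a polytope and $V^*$ is piecewise linear, then $N(\epsilon)=O(\log^{n+1}(1/\epsilon))$.*

**Proof.** Fix a point $x$ in a corner of one of the simplices. By (5.3) with $\eta=\epsilon$, the coordinate $p_i$ differs by at most $3\epsilon/s_i$ from the corresponding slope of the affine function. It therefore lies in an interval of length at most
$$
\min\{6(n+1)\epsilon/x_i,\ 4w\epsilon/\tau\}.
$$
The integral of this length over $0<x_i\le1$ is at most $6(n+1)\epsilon(1+\log(w/\tau))$. Since $w/\tau\ge3$, we obtain $\Phi_{V^*}(\tau,\epsilon)\le C_nS\log^n(w/\tau)$. Use (4.6) with all $\tau_j=\tau$, together with Lemma 4.2(b).

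In the piecewise linear case, one triangulation serves for all $\epsilon$, and $\tau$ can be taken proportional to $\epsilon$. □

## 6 Examples and lower bounds

**Is the depth rule needed?**

Gale, Klee and Rockafellar [9] showed that the continuity properties of convex functions on polytopes fail on other compact convex sets. The following example builds this phenomenon into the constraints while keeping $V^*$ constant.

**Theorem 6.1** *Let $D$ be a compact convex set that is not a polytope, and let $0<\delta<1$. There is a deterministic problem (2.1), with $c$ closed and convex and $dom(c)$ compact, such that $D^*=D$ and $V^*=0$ on $D$. It has a valid starting function $V^0$ and a point $u_0\in D$ with the following property. Whenever the points for Step 3 are chosen with*
$$
R^k(x^k)>(1-\delta)\rho_k\quad\text{for all }k,
$$
*we have $V^k(u_0)=-1$ for all $k$. Exact maximization of the residual is possible at every step and is one such choice.*

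Thus (3.1) alone does not ensure even pointwise convergence, for any $\alpha\in(0,1]$. If $\alpha>1-\delta$, no way of choosing among the points that satisfy (3.1) ensures it.

**Proof.** The set $D$ has infinitely many extreme points. Choose extreme points $z_0,z_1,\ldots$ with pairwise disjoint open neighborhoods $U_j$. Being extreme, $z_j$ lies outside the compact set $conv(D\setminus U_j)$. Strict separation gives an affine function $h_j$ that is negative on $D\setminus U_j$ and has maximum $1$ on $D$. The caps $C_j=\{x\in D\mid h_j(x)\ge0\}$ are pairwise disjoint.

Choose $u_0,u_1\in C_0$ with $h_0(u_0)=0$ and $h_0(u_1)=1$, and put
$$
H(x)=\max\{1-\delta,\ \sup_{j\ge1}h_j(x)\}.
$$
Let $c(x,y)=0$ if $x\in D$, $y\le1$ and $H(x)\le1-\delta+\delta y$. Let $c=+\infty$ otherwise. These constraints imply $y\ge0$. The next state is $u_0+y(u_1-u_0)\in C_0$. The control $y=1$ is always feasible, so $V^*=0$ on $D^*=D$. Take $V^0=\max\{h_0,0\}-1$.

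We show by induction that $V^k=V^0$ outside finitely many of the caps $C_j$, $j\ge1$. If this holds for $k$, then $V^k$ has value $y-1$ at the next state. Hence $M(V^k)=H-1$ and $R^k\le H\le1$. We have $R^k=1$ at a maximizer of $h_j$ in any unchanged cap with $j\ge1$. Thus $\rho_k=1$, and it is attained.

If $R^k(x^k)>1-\delta$, then $h_j(x^k)>1-\delta$ for some $j\ge1$. So $H=h_j$ near $x^k$ in $D$, and $h_j-1$ is a supporting cut there. Any supporting cut $\ell^k$ agrees with $h_j-1$ at $x^k$ and lies below it nearby. Both are affine, so $\ell^k\le h_j-1$ on all of $D$. Therefore $\ell^k<-1$ outside $C_j$, which completes the induction. In particular, $V^k(u_0)=V^0(u_0)=-1$. □

**Can the orders be improved?**

Suppose that a maximum of $m$ affine functions is within $\epsilon$ of a continuous convex function $g$ on $D$. For each piece $a$, the set $E=\{x\in D\mid g(x)-a(x)\le\epsilon\}$ is closed and convex, and $|g-a|\le\epsilon$ on it. These $m$ sets cover $D$, and on each of them
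$$
g(x)+g(z)-2g\big(\tfrac{x+z}2\big)\le4\epsilon,\qquad\forall x,z\in E.\tag{6.1}
$$
By the Note in Section 2, a lower bound on $m$ applies to every method that returns a maximum of affine functions.

**Theorem 6.2** *On any $D$, the function $g(x)=\|x\|^2$ requires $m=\Omega(\epsilon^{-n/2})$. On the Euclidean unit ball, the $\gamma$-Hölder convex function $g(x)=-(1-\|x\|^2)^\gamma$, with $0<\gamma\le1$, requires $m=\Omega(\psi_\gamma(\epsilon))$.*

**Proof.** For $g=\|x\|^2$, (6.1) bounds the diameter of $E$ by $\sqrt{8\epsilon}$. This proves the first claim and the case $\gamma=1$.

Let $\gamma<1$. Put $s(x)=1-\|x\|^2$ and
$$
Q_x(v)=\frac{\|v\|^2}{s(x)}+\frac{(x\cdot v)^2}{s(x)^2}.
$$
This quadratic form has determinant $s(x)^{-n-1}$. Direct differentiation gives
$$
v^T\nabla^2g(x)v=2\gamma s^{\gamma-1}\|v\|^2+4\gamma(1-\gamma)s^{\gamma-2}(x\cdot v)^2\ge2\gamma(1-\gamma)s^\gamma Q_x(v).
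$$

Suppose that $Q_x(v)\le1/25$ and $z\in[x,x+v]$. Then $|s(z)-s(x)|\le s(x)/2$. Together with $(x\cdot v)^2\le2(z\cdot v)^2+2\|v\|^4$, this gives $Q_x(v)\le5Q_z(v)$. Hence there is a constant $c_2>0$, depending only on $\gamma$, such that
$$
g(x)+g(x+v)-2g(x+v/2)\ge c_2\,s(x)^\gamma Q_x(v).
$$

Let $X=\{x\mid c_2s(x)^\gamma\ge200\epsilon\}$, and let $x\in E\cap X$. By (6.1), any $v\in E-x$ with $Q_x(v)\le1/25$ satisfies
$$
Q_x(v)\le\frac{4\epsilon}{c_2s(x)^\gamma}\le\frac1{50}.
$$
Since $E$ is convex, all of $E-x$ lies in this smaller ellipsoid. Its volume is $O(\epsilon^{n/2}s(x)^{(n+1-n\gamma)/2})$, and $s$ is comparable to $s(x)$ on $E$.

Give $X$ the measure $\nu$ with density $s^{(n\gamma-n-1)/2}$. We have shown that $\nu(E\cap X)=O(\epsilon^{n/2})$ for every $E$. With $s_0=(200\epsilon/c_2)^{1/\gamma}$, polar coordinates give
$$
\nu(X)=\Omega\Big(\int_{s_0}^{1/2}s^{(n\gamma-n-1)/2}\,ds\Big)=\Omega\big(\epsilon^{n/2}\psi_\gamma(\epsilon)\big).
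$$
The claim follows. □

**Optimality near a given value function**

The last result shows that $\Phi_f$ measures the difficulty of a neighborhood of any continuous convex $f$.

**Theorem 6.3** *Let $f$ be continuous and convex on $D$, and let $(\tau,\epsilon)$ be admissible for $f$. Put*
$$
\Lambda=3+\log(2w/\tau),\qquad\sigma=\frac{\theta\tau}{2w}.
$$
*Let $\mathcal F$ be the class of continuous convex $g$ with $f-\Lambda\epsilon\le g\le f$ for which $(\sigma,\epsilon)$ is admissible. This class contains $f$.*

*(a) On every problem with $V^*\in\mathcal F$, Algorithm 1 satisfies*
$$
N(\epsilon)\le KJ\Big(\frac{16w(1+\Lambda)}\theta\Big)^n\Phi_f(\tau,\epsilon).
$$

*(b) There is a $g\in\mathcal F$ such that every maximum of affine functions within $\epsilon$ of $g$ has at least $253^{-n}\,\Phi_f(\tau,\epsilon)$ pieces.*

**Proof.** (a) For $g\in\mathcal F$ we have $\Delta_f\le\Delta_g+\Lambda\epsilon$. By Lemma 4.2(b) and (c),
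$$
\Phi_g(\sigma,\epsilon)\le(1+\Lambda)^n\Phi_f(\sigma,(1+\Lambda)\epsilon)\le(1+\Lambda)^n(16w/\theta)^n\Phi_f(\tau,\epsilon).
$$
Apply (4.6) with all $\tau_j=\sigma$, and use Lemma 4.2(b) once more.

(b) Let $t=\epsilon/n$ and $P=(2\epsilon/\tau)D^\circ$. Define
$$
g(x)=t\log\Big(\frac1{|P|}\int_P\exp\frac{p\cdot x-f^c(p)}t\,dp\Big),
$$
$$
Z(x)=\int_P\exp\frac{-\Delta_f(x,p)}t\,dp=|P|\exp\frac{g(x)-f(x)}t .
$$
The function $g$ is convex by Hölder's inequality, and $g\le f$. Since $g(x)-g(z)\le\max_{p\in P}p\cdot(x-z)$, we have $\omega_g(\sigma)\le2w\epsilon\sigma/\tau=\theta\epsilon$.

Fix $x\in D$ and a subgradient $p_0$ of $f$ at $(1-\tau)x$. Lemma 4.2(a) gives $p_0\in(\epsilon/\tau)D^\circ$. The subgradient inequality at $(1-2\tau)x$ gives $-\tau\,p_0\cdot x\le\omega_f(\tau)$. Therefore
$$
\Delta_f(x,p_0)=f(x)-f((1-\tau)x)-\tau\,p_0\cdot x\le2\epsilon .
$$
It follows that $\Delta_f(x,\cdot)\le3\epsilon$ on $p_0+(\epsilon/w)D^\circ\subseteq P$. Thus $Z(x)/|P|\ge\exp(-3n)(\tau/2w)^n$, which says that $g(x)\ge f(x)-\Lambda\epsilon$. Hence $g\in\mathcal F$.

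Now let $E$ be one of the sets in (6.1). For $x,z\in E$,
$$
\begin{aligned}
\int_P\exp\Big(-\frac{\Delta_f(x,p)+\Delta_f(z,p)}{2t}\Big)dp&=|P|\exp\frac{2g(\frac{x+z}2)-f(x)-f(z)}{2t}\\
&\ge\exp(-2n)\sqrt{Z(x)Z(z)}.
\end{aligned}
$$
Let $u=\sqrt Z$ on $E$ and $u=0$ elsewhere. For $p\in P$, put
$$
v(p)=\int_Du(x)\exp\frac{-\Delta_f(x,p)}{2t}\,dx .
$$
Expanding the square and using the preceding inequality gives $\|v\|_2^2\ge\exp(-2n)(\int_EZ)^2$.

On the other hand, Lemma 5.1 with $2t$ in place of $t$ gives $\|v\|_2^2\le(4\pi t)^{n/2}\|u\|_2\|v\|_2$. Thus $\|v\|_2^2\le(4\pi t)^n\int_EZ$. Combining the two bounds,
$$
\int_EZ\le\exp(2n)(4\pi\epsilon/n)^n .
$$

By Lemma 4.2(a), $G_f(\tau,\epsilon)\subseteq D\times P$, so $\int_DZ\ge\exp(-n)|G_f(\tau,\epsilon)|$. Since the $m$ sets $E$ cover $D$,
$$
m\ge(4\pi\exp(3))^{-n}\,\frac{n^n}{\epsilon^n}\,|G_f(\tau,\epsilon)|\ge253^{-n}\Phi_f(\tau,\epsilon).\qquad\square
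$$

## 7 Observations and future issues

Theorems 4.5 and 6.1 answer question (iii) of [5] when the compact convex domain is known. With the depth rule and $\alpha\le\beta<1-\delta$, continuity of $V^*$ is the exact condition for uniform convergence. Apart from Corollary 5.4, the upper bounds use only (P1)–(P3). They therefore hold for any operator with these properties and a bounded fixed point.

The bounds count cuts. As in [5], selecting a point requires approximate global maximization of a difference of convex functions, and we have not bounded the cost of that search. The following questions remain.

(i) Is there a selection rule that converges for all continuous $V^*$ at the boundary value $\alpha=1-\delta$?

(ii) Can the logarithmic gap in Theorem 6.3 be closed?

(iii) Does a bound like (4.6) hold when $D^*$ must be constructed along with $V^*$, or when sampling replaces the global search?

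## 8 Appendix

We prove Lemma 5.1 by complex interpolation with Plancherel's theorem. For complex $\zeta$, let
$$
F(\zeta)=\int_D\int_Pu(x)v(p)\exp(-\zeta\Delta_f(x,p))\,dp\,dx .
$$
The gap is bounded and nonnegative on $D\times P$. Hence $F$ is entire, and $|F(\zeta)|\le\|u\|_1\|v\|_1$ for $\operatorname{Re}\zeta\ge0$.

For real $s\ne0$,
$$
\exp(-is\Delta_f(x,p))=\exp(-isf(x))\,\exp(-isf^c(p))\,\exp(is\,p\cdot x).
$$
The first two factors have modulus one and can be absorbed into $u$ and $v$. Plancherel's theorem and the Cauchy–Schwarz inequality then give
$$
|F(is)|\le(2\pi/|s|)^{n/2}\|u\|_2\|v\|_2 .
$$

For $\lambda>0$, consider the function
$$
\frac{\zeta^nF(\zeta)^2}{(1+\lambda\zeta)^{n+1}}.
$$
It is analytic on a neighborhood of the closed right half-plane and tends to zero at infinity in that half-plane. On the imaginary axis its modulus is at most $(2\pi)^n\|u\|_2^2\|v\|_2^2$. By the maximum principle, the same bound holds at $\zeta=1/t$. Letting $\lambda\to0$ gives
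$$
|F(1/t)|\le(2\pi t)^{n/2}\|u\|_2\|v\|_2.\qquad\square
$$
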